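\documentclass[aps,twocolumn,pra]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,bm,braket,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Localization and gradient bounds in any depth for the weakly kicked hardware-efficient ansatz on a chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Initializing a variational circuit in a many-body localized regime has been proposed as a way to avoid barren plateaus. The proposal rests on a phenomenological model. In this paper, we prove one version of it and disprove another, for the hardware-efficient ansatz with CZ gates on an open chain of $N$ qubits.
First, let all blocks share the same uniformly random $Z$ angles and the same $X$ angle $\vartheta$, below a small absolute constant. We prove that the block is diagonalized by a quasi-local unitary with probability at least $e^{-\alpha N}$, where $\alpha$ is a positive power of $\vartheta$. Conditioned on this event, for the input $\ket{0^N}$ and the observable $Y_j$, a gradient component has constant mean square in any depth. Without conditioning, its mean square is $\Omega(p^{-\alpha})$ at every depth $p$, uniformly in $N$. This excludes barren plateaus at all subexponential depths.
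Second, let the $X$ angle be redrawn uniformly from $[0,\vartheta_*]$ in each block, for any fixed $0<\vartheta_*\le1$. Then every gradient component is exponentially small in mean square beyond a polynomial depth. This holds for redrawn $Z$ angles and for most choices of repeated ones.
We use no assumption on level statistics. We do not prove localization for typical angles.
\end{abstract}

\maketitle

Variational quantum algorithms train a parameterized circuit with a classical optimizer~\cite{cerezo}. A basic obstacle is that deep circuits with random parameters have exponentially small gradients, which are known as barren plateaus~\cite{mcclean}.

A careful choice of the initial parameters can remove this obstacle at the start of training. The known proofs mostly arrange for the layers to cancel~\cite{grant}, or confine the angles to a range that shrinks with the depth~\cite{zhang,wang,parkkilloran,kulshrestha}. Park, Kang, and Huh~\cite{pkh} proposed a different mechanism for the hardware-efficient ansatz (HEA). With fully random $Z$ rotations and small $X$ rotations, a block of the HEA is one period of a disordered kicked Ising chain. Such chains are expected to be many-body localized (MBL)~\cite{ponte,lazarides,adh}. The circuit should then remember its input in any depth, although no angle shrinks. Closely related proposals appear in Refs.~\cite{cao,xin,srim}.

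The support for this mechanism is numerical, experimental, or conditional on localization. A proof has to control an interacting driven system at a fixed coupling for unbounded times. Rigorous prethermalization bounds do not suffice, since they end at a time set by the coupling~\cite{adhh}. For static chains, Imbrie derived MBL from an assumption on level statistics~\cite{imbrie}. De Roeck, Giacomin, Huveneers, and Pro\'sniak proved it without that assumption on an event of exponentially small probability~\cite{dghp}. See Refs.~\cite{huveneers,recent} for recent work on MBL in spin chains.

In this paper, we prove localization for the kicked chain itself, on an event whose probability decays at an arbitrarily small exponential rate when the kick is weak. This is enough for barren plateaus. At depth $p$, only about $\log p$ qubits around the observable need to be localized, which has probability at least a small inverse power of $p$. We then show that repetition of the block matters. If the kick is redrawn in every block, as in the numerical tests of Ref.~\cite{pkh}, a barren plateau appears at polynomial depth, however small the range of the kicks is.

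\textit{Kicked hardware-efficient ansatz}.--
We consider an open chain of $N\ge2$ qubits and the block
\begin{align}
V(\vartheta,\bm\phi)&=D(\bm\phi)\prod_{j=1}^N e^{-i\vartheta X_j/2},\\
D(\bm\phi)&=\prod_{j=1}^{N-1}\mathrm{CZ}_{j,j+1}\prod_{j=1}^N e^{-i\phi_jZ_j/2}.
\end{align}
We call $\vartheta$ the kick. The HEA applies $p$ blocks to an input $\ket{\psi_0}$, and the cost $C$ is the expectation value of an observable $O$ in the output. All $2Np$ rotation angles are separate trainable parameters, and only their initial values are tied. As in Ref.~\cite{pkh}, $\partial_{i,j}C$ is the derivative for the $X$ rotation on qubit $j$ in block $i$, and $\partial_{i,N+j}C$ is that for the $Z$ rotation. An initialization has a barren plateau if $\mathbb E[(\partial_{i,j}C)^2]$ is exponentially small in $N$ for all $i,j$. Random $Z$ angles are always independent across qubits and uniform in $[-\pi,\pi]$.

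\textit{Localization of a repeated block}.--
We first fix the kick, draw $\bm\phi$ once, and study the powers of $V=V(\vartheta,\bm\phi)$.

\begin{theorem}\label{thm:loc}
There is an absolute constant $\vartheta_0>0$ with the following property. Let $0<\vartheta\le\vartheta_0$, $\beta=\vartheta^{1/6}$, and $\alpha=\beta^{1/3000}$. For every $N$ and every interval $\Lambda\subseteq[1,N]$, there is an event $\mathcal G_\Lambda$, determined by the angles in $\Lambda$, such that:

(i) $\mathbb P(\mathcal G_\Lambda)\ge e^{-\alpha|\Lambda|}$. Conditioning on $\mathcal G_\Lambda$ multiplies the probability of any event determined by one angle by at most $1+\alpha$.

(ii) Let $j\in\Lambda$ be at distance $r$ from the nearest qubit outside $\Lambda$, with $r=\infty$ if there is none. On $\mathcal G_\Lambda$, for all $p\ge0$,
\begin{align}
\|V^{-p}Z_jV^p-Z_j\|\le2\beta+p\,\beta^{r/2}.\label{eq:frozen}
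\end{align}

(iii) On $\mathcal G_{[1,N]}$,
\begin{align}
V=W\,D(\bm\phi)\,e^{-i\sum_I\bar J_I}\,W^\dagger.
\end{align}
Here $\bar J_I$ is real, diagonal, and supported in the interval $I$, with $\|\bar J_I\|\le\beta^{|I|}$. For operators $O_j,O_k$ of norm one on single qubits $j\ne k$, the unitary $W$ satisfies
\begin{align}
\begin{split}
\|W^\dagger O_jW-O_j\|&\le\beta,\\
\|[W^\dagger O_jW,O_k]\|&\le\beta^{|j-k|/2}.
\end{split}\label{eq:quasilocal}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:loc}. Part (iii) is the phenomenological model~\cite{huse} assumed in Ref.~\cite{pkh}, with the local integrals of motion $WZ_jW^\dagger$. By part (ii), these chains never heat up, whatever their length.

Theorem~\ref{thm:loc} is a driven counterpart of Theorem~1 of Ref.~\cite{dghp}. It does not follow from that result, because $V$ is not known in advance to have a quasi-local logarithm. We know of no earlier proof for the driven chain.

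Both proofs face the same difficulty. A transition involving $n$ spins can be within $e^{-\Theta(n)}$ of resonance. Using the worst case for every denominator loses a constant factor per site at each length scale, so perturbation theory diverges at any fixed $\vartheta$. Following Refs.~\cite{imbrie,dghp}, we use worst-case bounds only for ``crowded'' parts of a diagram, and integrate the other denominators jointly over the disorder. Our main technical contribution is a simple rule for crowding. Under this rule, each remaining denominator can be assigned to its leftmost or rightmost flipped spin, with at most four of each kind per spin. H\"older's inequality then reduces the joint integral to eight nearly triangular changes of variables. This keeps the complete proof to a few pages.

\textit{Large gradients from repeated blocks}.--
Theorem~\ref{thm:loc} gives lower bounds for the gradient component studied in Ref.~\cite{pkh}.

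\begin{theorem}\label{thm:grad}
Let $\vartheta$ and $\alpha$ be as in Theorem~\ref{thm:loc}. Initialize all blocks to $V(\vartheta,\bm\phi)$ with one random $\bm\phi$. Let $\ket{\psi_0}=\ket{0^N}$, and let $O=Y_j$ or $O=\sum_kY_k$. For all $N$, $p$, and $1\le j\le N$,
\begin{align}
\mathbb E\bigl[(\partial_{p,j}C)^2\bigr]&\ge p^{-\alpha}/13,\label{eq:power}\\
\mathbb E\bigl[(\partial_{p,j}C)^2\,\big|\,\mathcal G_{[1,N]}\bigr]&\ge1/13.\label{eq:constant}
\end{align}
For $O=\sum_kY_k$, the unconditioned probability that no component $\partial_{p,j}C$ has magnitude at least $2/5$ is at most
\begin{align}
\exp\Bigl(-\frac{p^{-\alpha}}{2}\Bigl\lfloor\frac N{7+\ln p}\Bigr\rfloor\Bigr).\label{eq:whp}
\end{align}
\end{theorem}

Appendix~\ref{app:grad} contains the proof. Equation~\eqref{eq:power} excludes a barren plateau whenever $p=2^{o(N)}$. Equation~\eqref{eq:constant} gives the constant gradient in any depth that Ref.~\cite{pkh} predicted, once resonant angles are excluded. For the extensive observable, Eq.~\eqref{eq:whp} shows that a typical draw already has a component of constant size for all $p\le N^{1/(2\alpha)}$. The degree of this polynomial diverges as $\vartheta\to0$.

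The difference from Refs.~\cite{zhang,wang,parkkilloran,kulshrestha}, and from Theorem~1 of Ref.~\cite{pkh}, is that the distribution of the angles does not depend on $N$ or $p$. It also matters that $\vartheta$ is fixed. A random repeated kick could be smaller than $1/p$ by chance, which would make an inverse-polynomial bound trivial.

\textit{Barren plateaus from random kicks}.--
Reference~\cite{pkh} allows a different kick in each block and argues that a product of localized blocks remains localized. Its simulations draw the kicks uniformly from $[0,0.1]$. This initialization does not keep large gradients in any depth, whether or not the $Z$ angles are repeated.

\begin{theorem}\label{thm:bp}
There is an absolute constant $\kappa_0$ with the following property. Let $0<\vartheta_*\le1$ and $p\ge\kappa_0\vartheta_*^{-10}N^{91}$. Draw the kick of each block independently and uniformly from $[0,\vartheta_*]$. Then
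\begin{align}
\mathbb E\bigl[(\partial_{i,j}C)^2\bigr]\le3\cdot2^{-N}\|O\|^2
\end{align}
for all $i,j$, all inputs, and all observables, in each of two cases:

(a) The $Z$ angles are drawn independently in every block.

(b) All blocks use the same fixed $\bm\phi$, outside an exceptional set of probability at most $1/N$.
\end{theorem}

We prove this in Appendix~\ref{app:bp} by showing that the circuit becomes an approximate unitary 2-design. The disorder gives each qubit its own frequency, so fluctuations of one global kick can address the qubits separately. We have not optimized the exponents. For analog circuits with independent quenches, an eventual barren plateau was reported in Ref.~\cite{srim}.

Theorem~\ref{thm:bp} is consistent with the data of Ref.~\cite{pkh}. In case (a), averaging over the $Z$ angles dephases the state after every block. For the input $\ket{0^N}$, this gives $\mathbb E\braket{Z_j}=(\sin\vartheta_*/\vartheta_*)^p$. At $\vartheta_*=0.1$ and $p=128$, the largest depth in their gradient plots, this is still $0.81$.

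\textit{Conclusion and outlook}.--
On a chain, a repeated block with a sufficiently weak constant kick provably avoids barren plateaus at subexponential depths, for the input and observables of Theorem~\ref{thm:grad}. It does so at all depths if resonant angles are excluded. Kicks redrawn from $[0,\vartheta_*]$ destroy this protection at polynomial depth.

Three questions remain open. We do not know whether $p^{-\alpha}$ in Eq.~\eqref{eq:power} can be replaced by a constant, since our method excludes resonant regions rather than controlling them. The threshold $\vartheta_0$ given by the proof is far below the kicks used in practice. Finally, our counting and our assignment of denominators are specific to one dimension, so we make no claim about other lattices.

\onecolumngrid
\appendix
\numberwithin{lemma}{section}

\section{Localization of a repeated block}\label{app:loc}

This section proves Theorem~\ref{thm:loc}. Rotations with renormalized energies, the special treatment of crowded diagrams, and the change of variables from the disorder to the denominators come from Refs.~\cite{imbrie,dghp}. Our ``pieces'' are a version of the triads of Ref.~\cite{dghp}. We treat one interval at a time as in Ref.~\cite{fp}, and use fractional moments as in Refs.~\cite{am,imbrie}. No result of these papers is assumed.

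Throughout, $\kappa$ denotes an absolute constant that may change from line to line, and $\beta$ is smaller than a suitable absolute constant. We set
\begin{align}
\eta=\beta^{1/200},\qquad\gamma=2\beta/\eta^3,\qquad\rho=\beta^{1/2}.
\end{align}

\subsection{Removing off-diagonal terms one interval at a time}

The block $V$ is the propagator over one period of a Hamiltonian $E_0(t)+\sum_jh_j(t)$ of period one. In the first half of the period, $h_j=\vartheta X_j$ and $E_0=0$. In the second half, $h_j=0$ and
\begin{align}
E_0=\sum_j\phi_jZ_j+\frac\pi2\sum_j(1-Z_j)(1-Z_{j+1}).
\end{align}
Until the last subsection, we keep only the kicks $h_j$ with $j\in\Lambda$.

All operators below are periodic functions of $t$ and are defined for every $\bm\phi\in\mathbb R^N$. For a matrix element in the computational basis, $|\cdot|$ means the supremum of its modulus over $t$. For an operator $B$, $|B|$ is the maximum of this quantity over its elements. We say that $B$ has \emph{flip set} $F$ if it only connects configurations that differ exactly on $F$. In that case $\|B(t)\|\le|B|$. An operator is \emph{attached} to an interval $I\subset\mathbb Z$ if it acts only on qubits in $I$, depends only on angles in $I\cap\Lambda$, and flips only sites of $\Lambda$ that are not endpoints of $I$. Intervals may extend beyond the chain.

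Consider the intervals of length at least three that meet $\Lambda$. Order them by length, and from left to right within each length, and denote this order by $\prec$. Just before the turn of $I$, we have operators
\begin{align}
H=E+\sum_{I'\succeq I}B_{I'},\qquad E=E_0+\sum_{K\prec I}J_K.
\end{align}
Here $B_{I'}$ and $J_K$ are attached to $I'$ and $K$, and $J_K$ is real and diagonal. Initially $B_{[j-1,j+1]}=h_j$ for $j\in\Lambda$, and the other $B_{I'}$ vanish. Put $n=|I|$. The turn of $I$ has three steps.

\emph{Clipping.} Write $u_I$ for the current value of $B_I$. Obtain $v_I$ from it by replacing each element, at each time, by the nearest complex number of modulus at most $\beta^n$. Let $J_I$ be the real part of the diagonal of $v_I$.

\emph{The generator.} We look for a periodic $A$ with
\begin{align}
[E,A]-i\dot A=-v_I^{\rm off},\label{eq:homological}
\end{align}
where ``off'' denotes the off-diagonal part. Consider the element $v$ of $v_I$ from a configuration $\sigma$ to $\sigma'\ne\sigma$, and put $\omega=E(\sigma')-E(\sigma)$. The corresponding element of $A$ is $-G_\omega v$, where $G_\omega=(\omega-i\partial_t)^{-1}$ acts on periodic functions as
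\begin{align}
(G_\omega f)(t)=\frac{i}{1-e^{-i\Delta}}\int_{t-1}^te^{-i\int_{t'}^t\omega}f(t')\,dt',\qquad\Delta=\int_0^1\omega\,dt.
\end{align}
We call $\Delta$ the \emph{phase} and $d_\omega=|\sin(\Delta/2)|$ the \emph{denominator}. In the supremum norm, $\|G_\omega\|\le1/d_\omega$.

We split this solution into local pieces. An earlier interval that meets $I$ and is not contained in $I$ has length at most $n$, so it protrudes on exactly one side. List those on the left as $L_1,L_2,\dots$ and those on the right as $R_1,R_2,\dots$, in order of nondecreasing protrusion. Put $L_0=R_0=\emptyset$. Define $\omega_{ab}$ like $\omega$, but omit the terms $J_{L_{a'}}$ with $a'>a$ and $J_{R_{b'}}$ with $b'>b$. Write $G_{ab}=G_{\omega_{ab}}$, with $G_{ab}=0$ if an index is negative.

A \emph{piece} is a label $P=(I,F,L_a,R_b)$, where $F$ is a nonempty set of interior sites of $I$ in $\Lambda$. We call $I$ its \emph{core}, $n_P=|I|$ its \emph{size}, $L_a$ and $R_b$ its \emph{tails}, and $S_P=I\cup L_a\cup R_b$ its \emph{support}. Thus $n_P\le|S_P|<3n_P$. The operator $A_P$ has flip set $F$ and elements
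\begin{align}
-\chi(d/\eta^n)\,\bigl(G_{ab}-G_{a-1,b}-G_{a,b-1}+G_{a-1,b-1}\bigr)v.\label{eq:piece}
\end{align}
Here $d$ is the smallest of the at most four denominators that occur. The cutoff $\chi$ is zero on $[0,1]$, one on $[2,\infty)$, and linear in between. The element is defined to be zero where $\chi$ vanishes. Then $A_P$ is attached to $S_P$. Let $A_I$ be the sum of $A_P$ over the pieces with core $I$. If all cutoffs equal one, this sum telescopes to the unique solution of Eq.~\eqref{eq:homological}.

Put $\lambda=J_{L_a}(\sigma')-J_{L_a}(\sigma)$ and $\lambda'=J_{R_b}(\sigma')-J_{R_b}(\sigma)$. By the resolvent identity, the bracket in Eq.~\eqref{eq:piece} is $G_{00}$ if there are no tails, and $-G_{a0}\lambda G_{a-1,0}$ or $-G_{0b}\lambda'G_{0,b-1}$ if there is one. With two tails it is
\begin{align}
G_{ab}\,\lambda'\,G_{a,b-1}\,\lambda\,G_{a-1,b}+G_{a,b-1}\,\lambda\,G_{a-1,b}\,\lambda'\,G_{a-1,b-1}.\label{eq:mixed}
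\end{align}
Omitting the factors for absent tails, we obtain two bounds:
\begin{align}
|\!\braket{\sigma'|A_P|\sigma}\!|&\le2d^{-3}\,|v|\,|\lambda|\,|\lambda'|,\label{eq:open}\\
|A_P|&\le8\eta^{-3n}\beta^{|S_P|}\le\gamma^{|S_P|}.\label{eq:stop}
\end{align}

\emph{The update.} Let $\mathcal LB=[B,A_I]$. Replace $H$ by
\begin{align}
E+J_I+\sum_{I'\succ I}B_{I'}+\sum_{m\ge1}\frac{\mathcal L^m}{m!}\Bigl(\sum_{I'\succeq I}B_{I'}-\frac{u_I^{\rm off}}{m+1}\Bigr).\label{eq:update}
\end{align}
Suppose that $H$ is Hermitian, $v_I=u_I$, and all cutoffs equal one. Then $A_I$ is anti-Hermitian by uniqueness, and $\mathcal L(E-i\partial_t)=-u_I^{\rm off}$. Hence Eq.~\eqref{eq:update} equals $e^{-A_I}He^{A_I}-ie^{-A_I}\partial_te^{A_I}$, which is an exact periodic change of frame. For other $\bm\phi$, Eq.~\eqref{eq:update} is only a definition.

It remains to assign the new terms to intervals. Expand each $\mathcal L$ into pieces. Let $B$ be a term with interval $S'$ and flip set $F'$. The commutator $[B,A_P]$ vanishes, and is discarded, unless
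\begin{align}
F\cap S'\ne\emptyset\quad\text{or}\quad F'\cap S_P\ne\emptyset.\label{eq:touch}
\end{align}
Otherwise it has flip set $F\triangle F'$. We assign it the interval $S_P\cup S'$, extended on the right if necessary to length $\lfloor3n/2\rfloor$. The added sites are called \emph{padding}. Since $\lfloor3n/2\rfloor\ge4n/3$, the new interval comes after $I$. If padding occurs and $\ell=|S_P\cup S'|$, then $|S_P|,|S'|,\ell\ge n$ give
\begin{align}
\text{number of padded sites}\le\frac{3n}2-\ell\le\frac{2n-\ell}2\le\frac{|S_P\cap S'|}2.\label{eq:padding}
\end{align}

\subsection{Diagrams and their geometry}

By Eq.~\eqref{eq:update}, every $B_{I'}$ at every stage is a linear combination of \emph{words}
\begin{align}
[\cdots[[h_j,A_{P_1}],A_{P_2}],\cdots,A_{P_m}]\label{eq:word}
\end{align}
with interval $I'$. The coefficients lie in $[0,1]$ and do not depend on $\bm\phi$. In a word, the cores are nondecreasing in the order $\prec$, and every size is at most $3|I'|/4$. We call the subword that is commuted with $A_P$ the \emph{partner} of $P$. Its interval has length at least $n_P$.

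We bound an element of $u_I$ as follows. Expand it into words, and expand each commutator into its two orderings. Each summand is a product of elements of one kick and several pieces. For each piece, we either \emph{stop} and use Eq.~\eqref{eq:stop}, or \emph{open} it and use Eq.~\eqref{eq:open}. When opening, we bound $d^{-3}$ by the sum over the at most four denominators, and bound $|\lambda|$ and $|\lambda'|$ by the sum over their two terms. The elements of $v_K$ and $J_K$ are bounded by those of $u_K$, so we can expand the core and the tails into words again. Sizes decrease by a factor of at least $4/3$ in each generation, so this procedure ends.

A \emph{diagram} records the input configuration on $I$ and all choices made in this expansion. The input and the choices determine all intermediate configurations. In particular, each opened piece $P$ comes with one denominator $d_P$, which is a definite function of $\bm\phi$. If a diagram has $k$ kicks, its \emph{mass} is
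\begin{align}
\mu=6k+\sum_{P\text{ stopped}}|S_P|.
\end{align}
Since $\vartheta=\beta^6\le\gamma^6$ and fewer than $k$ pieces are opened,
\begin{align}
|u_I|\le\sum_{\text{diagrams}}(2\gamma)^\mu\prod_{P\text{ opened}}d_P^{-3}.\label{eq:diagrams}
\end{align}
This holds for any stopping rule that uses only the label of the piece and the choices made before it is reached.

We view a diagram as a tree with its root on top. The leaves are kicks and stopped pieces. A commutator joins a piece to its partner. Below an opened piece, the word for its core is joined to the word for its left tail, and the result to the word for its right tail, whenever these tails are present. We call each of these binary nodes a \emph{merge}. Every node has an interval and a flip set. A tail has empty flip set, and joining it leaves the flip set of the core unchanged. The \emph{overlap} of a merge is the intersection of the intervals of its two children. By Eq.~\eqref{eq:padding} and induction, the mass of any subtree is at least the length of its interval.

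\begin{lemma}\label{lm:count}
For any stopping rule, a diagram of mass $\mu$ has at most $\kappa\mu$ pieces and satisfies $\prod_Pn_P\le\kappa^\mu$. There are at most $\kappa^\mu$ diagrams of mass $\mu$ whose interval contains a given site.
\end{lemma}
\begin{proof}
Among the pieces with sizes in $[r,4r/3)$, none lies below another. Their subtrees are therefore disjoint, and each has mass at least $r$. So there are at most $\mu/r$ such pieces. Summing over $r=3(4/3)^i$ gives $\sum_P\ln n_P\le\kappa\mu$, which proves the first statement.

For the second, we encode a diagram in $O(\mu)$ bits. Within a word, link each piece $P$ to the preceding piece if they have the same core. Otherwise, link it to the kick, or to an earlier piece, whose core lies within distance $O(n_P)$ of its own. This is possible because $S_P$ meets the interval of its partner. That interval consists of the interval of the kick and the supports and paddings of earlier pieces, whose sizes are at most $n_P$. Also link the kick of each core word and tail word to the opened piece above it.

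The links form a rooted tree with $O(\mu)$ vertices, whose shape takes $O(\mu)$ bits. For each piece, record its size, its position relative to the vertex it is linked to, its tails, the positions of the at most three kicks linked to it, and the $O(1)$ remaining choices. A prefix-free code needs $O(\log n_P)$ bits for this. For each stopped piece, also record its flip set, using at most $|S_P|$ bits. Finally, record the position of the top kick and the input configuration, using $O(\mu)$ bits. The order of the pieces in a word is recovered from their cores and links, and all other flip sets are recovered from the leaves.
\end{proof}

We now specify the main stopping rule. A piece $P$ is \emph{crowded} if some merge above it has an overlap $\Omega$ with
\begin{align}
\Omega\cap S_P\ne\emptyset\quad\text{and}\quad|\Omega|\ge n_P/2.
\end{align}
We stop the crowded pieces and open all others. The overlaps above $P$ are known before $P$ is opened, so this rule is admissible. The next two lemmas refer to it.

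\begin{lemma}\label{lm:mass}
A diagram with interval $I$ has mass $\mu\ge\frac{28}{27}|I|$.
\end{lemma}
\begin{proof}
Let $w$ be the sum of $|\Omega|$ over all merges. By Eq.~\eqref{eq:padding}, the total padding is at most $w/2$. Adding the lengths from the leaves upward gives $|I|\le\mu-3k-w/2$.

On the other hand, every site of $I$ lies in the interval of a kick, in a padding, or in the support of a stopped piece. Such a support meets an overlap $\Omega$ with $|S_P|<3n_P\le6|\Omega|$. It is thus contained in the interval of length $13|\Omega|$ centered on $\Omega$. Therefore
\begin{align}
|I|\le3k+w/2+13w\le27(3k+w/2)\le27(\mu-|I|).
\end{align}
\end{proof}

Let $P$ be an opened piece, and let $S'$ be the interval of its partner. Both $S_P$ and $S'$ have length at least $n_P$. They intersect in fewer than $n_P/2$ sites, because $P$ is not crowded. Hence they extend beyond their intersection on opposite sides, each by more than $n_P/2$ sites. Call $P$ a \emph{left piece} if $S_P$ is the left one of the two, and a \emph{right piece} otherwise. Its \emph{anchor} is $\max F$ for a left piece and $\min F$ for a right piece, where $F$ is its flip set.

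\begin{lemma}\label{lm:anchor}
In a diagram, each site is the anchor of at most four left pieces and at most four right pieces.
\end{lemma}
\begin{proof}
We treat the left pieces with anchor $x$. The argument for right pieces is its mirror image. A partially ordered set with no antichain and no chain of three elements has at most four elements. So it suffices to exclude both configurations in the tree.

Suppose that three such pieces are pairwise incomparable. Their supports are intervals containing $x$, so one support $S_P$ lies in the union of the other two. It shares at least $|S_P|/2\ge n_P/2$ sites with one of them. These sites belong to the overlap of the lowest merge above both pieces. Thus $P$ is crowded, a contradiction.

Suppose next that $P_1$ lies below $P_2$, which lies below $P_3$. Denote their sizes, supports, and partner intervals by $n_i$, $S_i$, and $S_i'$. We have $S_1\cup S_1'\subseteq S_2$, and $S_2'$ covers the right end of $S_2$. If $x\in S_2'$, the overlap $S_2\cap S_2'$ contains $[x,\max S_1']$. This interval meets $S_1$ and has more than $n_1/2$ sites, so $P_1$ would be crowded. Hence $S_2'$ lies strictly to the right of $x$, and $P_2$ flips none of its sites.

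By Eq.~\eqref{eq:touch}, the partner of $P_2$ must then flip a site $z\in S_2\cap S_2'$. The commutator $U$ of $P_2$ and its partner also flips $z$. Since $z>x$, the piece $P_3$ does not. Follow the tree upward from $U$ to the first node that does not flip $z$. This node is a commutator whose other child flips $z$, because tails have empty flip sets and joining a tail changes no flips.

Sizes do not decrease along a word, nor when passing from a word to the piece above it. Thus the other child has an interval of length at least $n_2$, and this interval contains $z$. The interval of $U$ extends more than $n_2/2$ sites on both sides of $z$. The overlap of this commutator therefore has at least $n_2/2$ sites and contains $z\in S_2$. So $P_2$ is crowded, again a contradiction.
\end{proof}

\subsection{Probability of resonances}

Let $\Lip(B)$ be the largest Lipschitz constant of $B$ in a single angle $\phi_y$, measured in the norm $|\cdot|$.

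\begin{lemma}\label{lm:lip}
For every $I$, $\Lip(v_I)\le\rho^{|I|}$ and $\Lip(J_I)\le\rho^{|I|}$.
\end{lemma}
\begin{proof}
Clipping and taking real parts do not increase Lipschitz constants, so it suffices to bound $\Lip(u_I)$. We use induction along $\prec$. Let $P$ have an earlier core. Its frequencies $\omega_{ab}$ have Lipschitz constants at most $2+2\sum_{m\ge3}m\rho^m\le3$. In Eqs.~\eqref{eq:piece} and \eqref{eq:mixed}, differentiating a resolvent or the cutoff therefore costs a factor of at most $3\eta^{-n_P}$. Since $\beta\le\rho$, we obtain
\begin{align}
\Lip(A_P)\le\kappa\,\eta^{-4n_P}\rho^{|S_P|}.
\end{align}

Expand $u_I$ with all pieces stopped, and apply the product rule. In a diagram of mass $\mu$, the term in which $A_P$ is differentiated is at most $\kappa\eta^{-4n_P}\rho^{|S_P|}\gamma^{\mu-|S_P|}$. The partner of $P$ has mass at least $n_P>|S_P|/3$, so $\mu-|S_P|\ge\max\{n_P,\mu/4\}$. As $\gamma/(\rho\eta^4)\le\beta^{1/4}$, the term is at most $\kappa\rho^\mu\beta^{\mu/16}$. Lemma~\ref{lm:count} now gives
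\begin{align}
\Lip(u_I)\le\sum_{\mu\ge|I|}\bigl(\kappa\rho\beta^{1/16}\bigr)^\mu\le\rho^{|I|}.
\end{align}
\end{proof}

A term $J_K$ contributes to a phase with flip set $F$ only if $K$ meets $F$, and it depends on $\phi_y$ only if $y\in K$. By Lemma~\ref{lm:lip}, the phase of every $\omega_{ab}$ thus has the form
\begin{align}
\Delta(\bm\phi)=\sum_{y\in F}\pm\phi_y+\Delta'(\bm\phi),\label{eq:phase}
\end{align}
where the signs are fixed and $\Delta'$ has Lipschitz constant at most $100^{-1-\dist(y,F)}$ in $\phi_y$.

\begin{lemma}\label{lm:jacobian}
Let $\Delta_1,\dots,\Delta_m$ be phases of the form~\eqref{eq:phase}, with flip sets $F_i$. If the sites $\max F_i$ are distinct, or the sites $\min F_i$ are distinct, then
\begin{align}
\mathbb E\prod_{i=1}^m|\sin(\Delta_i/2)|^{-1/2}\le\prod_{i=1}^m\kappa|F_i|.
\end{align}
\end{lemma}
\begin{proof}
We treat the maxima $x_i=\max F_i$, labeled in increasing order. Fix all angles except $y_i=\phi_{x_i}$. After a choice of signs, the map $y\mapsto(\pm\Delta_i)_i$ is $y\mapsto y+\Theta(y)$. The Lipschitz constant of $\Theta_i$ in $y_j$ is at most $2$ for $j<i$, and at most $100^{-1-(j-i)}$ for $j\ge i$. In the norm $\max_j10^{-j}|y_j|$, the map $\Theta$ therefore has Lipschitz constant at most $2/9+1/90<1/2$.

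It follows that $y\mapsto y+\Theta(y)$ is injective. Almost everywhere, the eigenvalues of its derivative lie within $1/2$ of one, so its Jacobian has modulus at least $2^{-m}$. As $y$ ranges over $[-\pi,\pi]^m$, each $\Delta_i$ stays in an interval of length $4\pi|F_i|$. The claim follows by changing variables and integrating over the product of these intervals.
\end{proof}

Let $\mathcal B_I$ be the event that $|u_I|>\beta^{|I|}$, or that some denominator at the turn of $I$ is smaller than $2\eta^{|I|}$. It depends only on the angles of $\Lambda$ in the interval of length $3|I|$ centered on $I$.

\begin{lemma}\label{lm:bad}
For every $I$, $\mathbb P(\mathcal B_I)\le\alpha^{|I|}$.
\end{lemma}
\begin{proof}
Put $n=|I|$ and $s=1/48$, and use the main stopping rule. By Lemma~\ref{lm:anchor}, the opened pieces of a diagram split into eight families to which Lemma~\ref{lm:jacobian} applies. Since $8\cdot3s=1/2$, H\"older's inequality and Lemma~\ref{lm:count} give
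\begin{align}
\mathbb E\prod_{P\text{ opened}}d_P^{-3s}\le\prod_{P\text{ opened}}(\kappa n_P)^{1/8}\le\kappa^\mu.
\end{align}
We apply $(\sum_i a_i)^s\le\sum_i a_i^s$ to Eq.~\eqref{eq:diagrams}. Lemmas~\ref{lm:count} and \ref{lm:mass} yield
\begin{align}
\mathbb E|u_I|^s\le\sum_{\mu\ge28n/27}(\kappa\gamma^s)^\mu\le\beta^{1.02sn},
\end{align}
because $\gamma=2\beta^{0.985}$ and $0.985\cdot28/27>1.02$. By Markov's inequality, $\mathbb P(|u_I|>\beta^n)\le\beta^{n/2400}$.

At most $\kappa^n$ different phases occur at the turn of $I$. By Lemma~\ref{lm:jacobian} with $m=1$, each has a denominator below $2\eta^n$ with probability at most $\kappa n\eta^{n/2}$. Altogether, $\mathbb P(\mathcal B_I)\le\beta^{n/2400}+\kappa^n\beta^{n/400}\le\alpha^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loc}}

Let $\mathcal G_\Lambda$ be the event that no $\mathcal B_I$ occurs. We use the Lov\'asz local lemma in the following form~\cite{lll}. Consider finitely many events $\mathcal B_I$ determined by independent variables, and write $\sim$ when two events share a variable. Suppose that numbers $0<x_I<1$ satisfy $\mathbb P(\mathcal B_I)\le x_I\prod_{I'\sim I}(1-x_{I'})$. Then the event $\mathcal G$ that none occurs satisfies
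\begin{align}
\mathbb P(\mathcal G)\ge\prod_I(1-x_I),\qquad
\mathbb P(\mathcal B\,|\,\mathcal G)\le\mathbb P(\mathcal B)\prod_{I\sim\mathcal B}(1-x_I)^{-1}\label{eq:lll}
\end{align}
for every event $\mathcal B$ determined by these variables.

Take $x_I=(2\alpha)^{|I|}$. For every $n\ge1$,
\begin{align}
\prod_{n'\ge3}\bigl(1-(2\alpha)^{n'}\bigr)^{3(n+n')}\ge e^{-\alpha n/2}\ge2^{-n}.\label{eq:product}
\end{align}
An event $\mathcal B_I$ with $|I|=n$ shares a variable with at most $3(n+n')$ events of length $n'$. So Lemma~\ref{lm:bad} verifies the hypothesis for every finite subfamily. We use Eq.~\eqref{eq:product} in Eq.~\eqref{eq:lll}, once with $n=|\Lambda|$ and once with $n=1$, and let the subfamily increase to the whole family. This proves (i).

On $\mathcal G_\Lambda$, no element is clipped and all cutoffs equal one. By induction, every turn is an exact change of frame. Equation~\eqref{eq:stop} gives $\|A_I(t)\|\le(\kappa\gamma)^{|I|}$. Hence the ordered product $W(t)=e^{A_{I_1}(t)}e^{A_{I_2}(t)}\cdots$ converges uniformly in $t$. Once all lengths below $n$ have been treated, the remaining terms $B_{I'}$ have total norm at most $|\Lambda|\sum_{\mu\ge n}(\kappa\gamma)^\mu$, by Lemma~\ref{lm:count} with all pieces stopped. This tends to zero. For $\Lambda=[1,N]$, we obtain the factorization in (iii) with $W=W(0)$ and $\bar J_I=\int_0^1J_I\,dt$.

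For locality, expand $W(t)^\dagger O_jW(t)-O_j$ into nested commutators of $O_j$ with pieces. The coefficients are at most one, the cores are ordered, and each support meets the site $j$ or an earlier support. The encoding in Lemma~\ref{lm:count} shows that at most $\kappa^\mu$ terms have $\sum_P|S_P|=\mu$. Each such term has $\mu\ge3$, has norm at most $(2\gamma)^\mu$, and acts within an interval of length $\mu$ containing $j$. Summing over all $\mu$, and over $\mu>|j-k|$, proves the two bounds in Eq.~\eqref{eq:quasilocal}. They hold for every $t$, every $\Lambda$, and every partial product of $W(t)$.

Finally, restore the kicks outside $\Lambda$. After finitely many turns, the full Hamiltonian in the new frame is the sum of $E$, the remaining $B_{I'}$, and the conjugated kicks $h_b$ with $b\notin\Lambda$. The first part commutes with $Z_j$, and the second tends to zero. The commutator of the third with $Z_j$ has norm at most $\vartheta\sum_{b\notin\Lambda}\beta^{|b-j|/2}\le\beta^{r/2}$. Integrating over one period and passing to the limit, we find that $\tau_j=W(0)Z_jW(0)^\dagger$ satisfies
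\begin{align}
\|V^\dagger\tau_jV-\tau_j\|\le\beta^{r/2},\qquad\|\tau_j-Z_j\|\le\beta.
\end{align}
Applying the first bound $p$ times and the second twice proves (ii). \qed

\section{Gradient bounds for repeated blocks}\label{app:grad}

This section proves Theorem~\ref{thm:grad}. We decrease $\vartheta_0$ if necessary, and use the convention that $Z_k=1$ for sites outside the chain.

Write $D=D(\bm\phi)$, and let $\ket\psi=D^\dagger V^p\ket{0^N}$ be the state just after the last layer of kicks. Then
\begin{align}
\partial_{p,j}C=\frac i2\braket{\psi|[X_j,D^\dagger OD]|\psi},\qquad
D^\dagger Y_kD=(\cos\phi_k\,Y_k+\sin\phi_k\,X_k)Z_{k-1}Z_{k+1}.
\end{align}
Suppose that $\|V^{-p}Z_kV^p-Z_k\|\le3\beta$ for $|k-j|\le1$. Since $D$ is diagonal, $\|(Z_k-1)\psi\|\le3\beta$ for these $k$. The term $Y_j$ contributes $-\cos\phi_j\braket{Z_{j-1}Z_jZ_{j+1}}$ to the gradient, which is within $9\beta$ of $-\cos\phi_j$. If $O=\sum_kY_k$, the only other contributions come from $Y_{j\pm1}$. Each is the expectation value of a unitary $Q$ that anticommutes with $Z_j$. The identity $2Q=Q(1-Z_j)+(1-Z_j)Q$ gives $|\!\braket Q\!|\le3\beta$. For both observables, we conclude that
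\begin{align}
|\partial_{p,j}C+\cos\phi_j|\le15\beta\le1/10.\label{eq:gradient}
\end{align}

Take $r=\lceil2\ln p/\ln(1/\beta)\rceil+2$ and $\Lambda=[j-r,j+r]\cap[1,N]$. Then $p\beta^{r/2}\le\beta$, and $2r+1\le7+\ln p$ for $\beta\le e^{-4}$. By Eq.~\eqref{eq:frozen}, Eq.~\eqref{eq:gradient} holds on $\mathcal G_\Lambda$. The event $|\cos\phi_j|<1/2$ has probability $1/3$. Theorem~\ref{thm:loc}(i) therefore gives
\begin{align}
\mathbb P\bigl(\mathcal G_\Lambda\text{ and }|\cos\phi_j|\ge1/2\bigr)\ge e^{-7\alpha}p^{-\alpha}\Bigl(1-\frac{1+\alpha}3\Bigr)\ge\frac{p^{-\alpha}}2.\label{eq:window}
\end{align}
On this event, $|\partial_{p,j}C|\ge2/5$. Since $\frac12(\frac25)^2>\frac1{13}$, Eq.~\eqref{eq:power} follows.

On $\mathcal G_{[1,N]}$, Eq.~\eqref{eq:gradient} holds for all $p$ and $j$ at once. The conditional probability of $|\cos\phi_j|\ge1/2$ is at least $1/2$, which gives Eq.~\eqref{eq:constant}.

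The chain contains at least $\lfloor N/(7+\ln p)\rfloor$ disjoint windows of length $2r+1$. The events in Eq.~\eqref{eq:window} for these windows depend on disjoint sets of angles, so they are independent. This proves Eq.~\eqref{eq:whp}. \qed

\section{Barren plateaus from random kicks}\label{app:bp}

This section proves Theorem~\ref{thm:bp}. We combine the comparison method for random walks on groups~\cite{dsc} with the selection of spins by frequency used in ensemble control~\cite{lk}. All implicit constants are absolute.

\subsection{A spectral gap for three consecutive blocks}

Let $\mathcal R(U)=U^{\otimes2}\otimes\bar U^{\otimes2}$, and let $\Pi$ be its Haar average, which is the orthogonal projector onto the invariant vectors. Fix the $Z$ angles $\bm\phi^{(1)},\bm\phi^{(2)},\bm\phi^{(3)}$ of three consecutive blocks. Let $U(y)$ be their product when the three kicks are $y\in[0,\vartheta_*]^3$, and put $\mathcal M=\mathbb E_y\mathcal R(U(y))$. Define $\xi_j=\phi^{(1)}_j+\phi^{(2)}_j$. We call the angles \emph{separated} if
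\begin{align}
|\sin(\xi_j+\xi_k)|\ge N^{-3}\ \text{ for all }j,k,\qquad|\sin(\xi_j-\xi_k)|\ge N^{-3}\ \text{ for all }j\ne k.
\end{align}
These are $N^2$ conditions. For both repeated and independent angles, each fails with probability at most $N^{-3}$. So the angles are separated with probability at least $1-1/N$.

\begin{lemma}\label{lm:gap}
For separated angles, $\|\mathcal M-\Pi\|\le1-\Omega(\vartheta_*^{10}N^{-90})$.
\end{lemma}
\begin{proof}
Let $x$ be a unit vector with $\Pi x=0$, and put $\zeta=1-\|\mathcal Mx\|^2$. We show that $\zeta=\Omega(\vartheta_*^{10}N^{-90})$. It suffices to prove that every $a$ with $0<a\le\vartheta_*$ and $\zeta\le a^{10}$ satisfies $a=\Omega(N^{-9})$.

For Hermitian $G$, define $\hat G$ by $\mathcal R(e^{-itG})=e^{-it\hat G}$, so that $\|\hat G\|\le4\|G\|$. Put $\nu(G)=\|\hat Gx\|$ and $\delta(U)=\|\mathcal R(U)x-x\|$. The function $\nu$ is a seminorm, and $\delta$ is subadditive under products. Moreover,
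\begin{align}
\delta(e^{-iG})\le\nu(G),\qquad
\nu(U^\dagger GU)\le\nu(G)+4\|G\|\delta(U),\qquad
\nu(G)\le\frac{\delta(e^{-iaG})}a+8a\|G\|^2.\label{eq:rules}
\end{align}

\emph{Global generators.} The vector $f(y)=\mathcal R(U(y))x$ has variance $\zeta$ and is $2N$-Lipschitz in each coordinate. Every $y$ lies in a subcube of side $a^2$, which has probability at least $a^6$. This subcube contains a point where $\|f-\mathbb Ef\|^2\le\zeta/a^6\le a^4$. Hence $\|f(y)-\mathbb Ef\|\le7Na^2$ for all $y$, and $\delta(U(0)^\dagger U(y))\le14Na^2$.

Let $\sigma_j(\theta)=\cos\theta\,X_j-\sin\theta\,Y_j$. When kick $l$ equals $a$ and the other two vanish, $U(0)^\dagger U(y)=e^{-iaM_l/2}$, where
\begin{align}
M_1=\sum_jX_j,\qquad M_2=\sum_j\sigma_j(\phi_j^{(1)})Z_{j-1}Z_{j+1},\qquad M_3=\sum_j\sigma_j(\xi_j).
\end{align}
Equation~\eqref{eq:rules} gives $\nu(M_l)=O(N^2a)$ for $l=1,2,3$.

\emph{Local generators.} Up to a phase, $g=e^{-i\pi M_1/2}e^{-i\pi M_3/2}$ equals $e^{-i\sum_j\xi_jZ_j}$. Thus $\delta(g^t)=O(tN^2a)$ and $g^{-t}\sigma_j(\theta)g^t=\sigma_j(\theta+2t\xi_j)$. For $l=1,2$, consider
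\begin{align}
\frac2T\sum_{t=0}^{T-1}\cos(2t\xi_j+b)\,g^{-t}M_l\,g^t.
\end{align}
Its seminorm $\nu$ is $O(TN^3a)$. We sum the geometric series and use separation. Up to an error $O(N^4/T)$ in operator norm, this operator is $\sigma_j(-b)$ for $l=1$, and $\sigma_j(\phi_j^{(1)}-b)Z_{j-1}Z_{j+1}$ for $l=2$. With $\Gamma_j=Z_{j-1}X_jZ_{j+1}$, suitable choices of $b$ give
\begin{align}
\nu(X_j),\ \nu(Y_j),\ \nu(\Gamma_j)=O(TN^3a+N^4/T).\label{eq:localgen}
\end{align}

\emph{All Pauli strings.} Every Pauli string $Q\ne1$ can be conjugated to $\pm X_1$ by $O(N)$ gates $e^{\pm i\pi G/4}$ with $G\in\{X_j,Y_j,\Gamma_j\}$. Indeed, the single-qubit gates permute the nonidentity letters on any site. If $Q$ anticommutes with $\Gamma_{j-1}$, the gate for $\Gamma_{j-1}$ multiplies $Q$ by $\Gamma_{j-1}$, up to a phase. Let $j\ge2$ be the last site on which $Q$ acts. If $Q$ is trivial on $j-1$, choose its letter on $j$ so that it anticommutes with $\Gamma_{j-1}$, and multiply. The result is nontrivial on $j-1$. If it still acts on $j$, make that letter $Z$, choose the letter on $j-1$ so that the string anticommutes with $\Gamma_{j-1}$, and multiply. This clears site $j$ with $O(1)$ gates, and we repeat.

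Equations~\eqref{eq:rules} and \eqref{eq:localgen} now give
\begin{align}
\nu(Q)=O(TN^4a+N^5/T)\quad\text{for all }Q\ne1.\label{eq:allpauli}
\end{align}
The operator $\sum_{Q\ne1}\hat Q^2$ is the quadratic Casimir operator of $\mathfrak{su}(2^N)$. Among nontrivial irreducible representations, its smallest value is $4^N-1$, attained in the defining representation. Since $\Pi x=0$, some $Q$ has $\nu(Q)\ge1$. Taking $T$ to be a sufficiently large constant multiple of $N^5$ in Eq.~\eqref{eq:allpauli} gives $a=\Omega(N^{-9})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bp}}

In case (b), let the exceptional set consist of the angles that are not separated. Lemma~\ref{lm:gap} then applies to every triple of blocks. In case (a), we average $\mathcal M$ over the $Z$ angles as well. They are separated with probability at least $1/2$, so at least half of the gap remains. In both cases, the product $U$ of $m=O(\vartheta_*^{-10}N^{91})$ independent triples satisfies
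\begin{align}
\|\mathbb E\mathcal R(U)-\Pi\|\le\|\mathcal M-\Pi\|^m\le4^{-N}.\label{eq:design}
\end{align}

If $\kappa_0$ is large enough, then for every block $i$ there are $3m$ consecutive blocks entirely before it or entirely after it. Let $U$ be their product, and condition on all other blocks. Then
\begin{align}
\partial_{i,j}C=\Tr[BUQU^\dagger],\qquad\Tr B^2\le2^N\|O\|^2,\qquad\Tr Q^2\le1,
\end{align}
for fixed Hermitian $B$ and $Q$. If $U$ comes before block $i$, then $Q$ is a pure state and $B$ is a commutator. If $U$ comes after it, then $Q$ is a commutator and $B$ is a conjugate of $O$. In either case, one of the two is traceless. For Haar-random $U$, the second moment is therefore at most $\Tr B^2\Tr Q^2/(4^N-1)$. By Eq.~\eqref{eq:design}, the actual second moment differs from the Haar value by at most $4^{-N}\Tr B^2\Tr Q^2$. Hence
\begin{align}
\mathbb E\bigl[(\partial_{i,j}C)^2\bigr]\le2^N\|O\|^2\Bigl(\frac1{4^N-1}+\frac1{4^N}\Bigr)\le3\cdot2^{-N}\|O\|^2,
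\end{align}
which completes the proof. \qed

\end{document}
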